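\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}

\title{The Planted Spanning Tree Problem with Known Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a spanning tree hidden in a randomly weighted complete graph when its isomorphism class, or shape, is known. Planted weights have density $p$, and the other weights have density close to $1/n$ near the origin. If the shape is unknown, almost perfect recovery of a uniform spanning tree is impossible at every noise level. We show that knowing the shape creates a phase transition. Let $\lambda=(\int\sqrt p)^2$ and let $\alpha\approx0.338$ be Otter's tree-counting constant. For almost every rooted shape, planted in the complete directed graph, almost perfect recovery has a sharp threshold at $\lambda=1/\alpha-1$, whatever the form of $p$. Below it, maximum likelihood misses only $O(1)$ edges. In the undirected model, recovery is impossible above the same threshold. It is possible up to $1/\alpha-2$ for every $p$, and up to $1/\alpha-1$ for an explicit class of densities. Finally, we give a polynomial-time algorithm that recovers a uniform spanning tree almost perfectly from its shape and exponential weights, below a constant noise level.
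\end{abstract}

\section{Introduction}

A planted problem hides a combinatorial structure in a random graph and asks how much of it can be found again. For sparse spanning structures, a basic question is whether there is a critical noise level below which the overlap with the truth tends to $1$. For perfect matchings there is one, and it is determined by the Bhattacharyya coefficient of the two weight distributions~\cite{MMX21,SSZ,DWXY}. Sharp thresholds are also known for $k$-factors and cycles in unweighted graphs~\cite{GSXYa,GSXYb}.

Spanning trees appear to be the exception. Moharrami, Moore and Xu~\cite{MMX25} computed the overlap of the minimum spanning tree with a planted one and found no phase transition. Chen, Dhara and Lonkar~\cite{CDL} found the same in the unweighted model. For a uniform spanning tree the reason is simple: a leaf may be given any other parent, so when it has two plausible edges nothing can decide between them. However, matchings and Hamiltonian paths each form a single isomorphism class, while a uniform spanning tree is spread over many, as noted in~\cite{MMX25}.

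In this paper, we put trees on the same footing by fixing the isomorphism class, which we call the \emph{shape}.

\begin{definition}[Planted spanning tree with known shape]~\\
{\bf Given:} A shape $\tau$ on $n$ vertices, and densities $p$ and $q_n$ on $[0,\infty)$.\\
{\bf Observation:} Independent edge weights $W_e$, with density $p$ on the edges of a uniformly random copy $M_n^*$ of $\tau$ on $[n]$, and density $q_n$ elsewhere. In the \emph{undirected model}, $\tau$ is unrooted and the edges are unordered pairs. In the \emph{directed model}, $\tau$ is rooted, the edges are ordered pairs, and planted edges point from child to parent.\\
{\bf Goal:} Estimate $M_n^*$ from $W$ and $\tau$.
\end{definition}

Throughout, $q_n\le 1/n$, $nq_n\to1$ uniformly on compact sets, and $p$ is fixed with
\[
\lambda:=\Big(\int_0^\infty\sqrt{p(x)}\,dx\Big)^2<\infty .
\]
In the \emph{exponential model}, $p$ and $q_n$ are exponential with means $\mu$ and $n$, and $\lambda=4\mu$. Uniform densities on $[0,\lambda]$ and $[0,n]$ correspond to planting the tree in an Erd\H{o}s--R\'enyi graph with edge probability $\lambda/n$. We consider two notions of a typical shape:
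\begin{itemize}
\item {\bf Uniform shape}: $\tau_n$ is uniform on the set $\cR_n$ of rooted shapes or the set $\cU_n$ of unrooted shapes;
\item {\bf Uniform spanning tree}: $\tau_n$ is the shape of a uniform labeled tree, as in~\cite{MMX25}.
\end{itemize}
An estimator $M_n$ is a set of $n-1$ edges. We write
\[
\text{overlap}(M_n,M_n^*)=\frac{|M_n\cap M_n^*|}{n-1},\qquad
\err(\tau)=\inf_{M_n}\big(1-\E[\text{overlap}(M_n,M_n^*)\mid\tau]\big).
\]

Our main result locates the threshold for a uniform shape. The positive part rests on a generating function that counts the copies of a tree at each distance from the truth, summed over all shapes. It decomposes a permutation into orbits, a device also used in graph matching~\cite{CK,WXY}. The negative part constructs long chains of leaf moves that preserve the shape. Such chains play the role of the alternating cycles in~\cite{DWXY}, and we count the available moves with Hoffman's commutation relation for adding and deleting leaves~\cite{Hoffman}. The two parts produce the same constant.

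Finally, we compare with other work on planted trees. The general results of~\cite{MNSSZ,HL} apply to a fixed shape, but locate the critical edge probability only up to a factor $n^{o(1)}$. The trees in~\cite{MST} are not spanning, and~\cite{AALRS} concerns detection. Otter's constant is known to govern tree-based methods for graph matching~\cite{MWXY,GMS}. Here it determines an information-theoretic threshold at constant average degree.

\section{Recovery Thresholds and Efficient Estimation}

Let $r_n=|\cR_n|$ and $r(x)=\sum_n r_nx^n$. By Otter's theorem~\cite{Otter} (see~\cite[Section VII.5]{FS}), $r$ has radius of convergence $\alpha=0.33832\ldots$, and
\[
r(\alpha)=1,\qquad r_n\asymp n^{-3/2}\alpha^{-n},\qquad |\cU_n|\asymp n^{-5/2}\alpha^{-n}.
\]
Set
\[
\lambda_*=1/\alpha-1=1.95576\ldots
\]
We say that \emph{recovery fails} if for every $\epsilon>0$ there is $c>0$ with $\prob\{\err(\tau_n)<c\}\le\epsilon$ for all large $n$. The maximum-likelihood estimator (MLE) maximizes the likelihood over the copies of $\tau_n$.

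\begin{theorem}[Directed model]\label{thm:dir}
Let $\tau_n$ be uniform on $\cR_n$.
\begin{enumerate}[label=(\arabic*)]
\item If $\lambda<\lambda_*$, the expected number of planted edges missed by the MLE is $O(1)$.
\item If $\lambda>\lambda_*$, recovery fails.
\end{enumerate}
\end{theorem}

In the exponential model the threshold is $\mu=\lambda_*/4\approx0.489$, compared with $1/4$ for matchings. Without directions, a detached piece of the tree can also be re-rooted, which creates further competitors.

\begin{theorem}[Undirected model]\label{thm:undir}
Let $\tau_n$ be uniform on $\cU_n$.
\begin{enumerate}[label=(\arabic*)]
\item If $\lambda>\lambda_*$, recovery fails.
\item The expected overlap of the MLE tends to $1$ if $\lambda<\lambda_*-1$. It also tends to $1$ if $\lambda<\lambda_*$ and some set $Z$ satisfies
\begin{equation}\label{eq:twoscale}
\int_Zp\le\frac1{100},\qquad \int_Z\sqrt p\ge\frac34\int_0^\infty\sqrt p .
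\end{equation}
\item For every $p$ with $\lambda<\lambda_*$ there is $\delta>0$ such that any initial estimate that misses at most $\delta n$ edges with high probability can be improved to overlap $1-o(1)$.
\end{enumerate}
\end{theorem}

Condition~\eqref{eq:twoscale} is invariant under rescaling $p$. It holds, for example, if $p(x)\propto(1+x/\mu)^{-\gamma}$ with $2<\gamma\le2.1$, and for mixtures that put $99\%$ of their mass on a sufficiently short interval. For such densities the undirected threshold is exactly $\lambda_*$. For other densities, including the exponential one, we only place it in $[\lambda_*-1,\lambda_*]$.

The negative parts follow from a criterion for individual shapes. In a rooted tree $T$, a leaf is a non-root vertex without children. For a leaf $\ell$, let $A_\ell$ be the set of vertices $a\ne\ell$ such that making $a$ the parent of $\ell$ gives a rooted tree isomorphic to $T$. It contains the parent of $\ell$. Define
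\[
m_a=|\{\ell:a\in A_\ell\}|,\qquad \Lambda(T)=\sum_\ell|A_\ell|,\qquad \Lambda_2(T)=\sum_\ell|A_\ell|^2+\sum_am_a^2 .
\]

\begin{proposition}\label{prop:conv}
Let $\tau_n$ be rooted shapes with $\Lambda_2(\tau_n)=O(n)$ and $\liminf\lambda\Lambda(\tau_n)/n>1$. Then $\liminf\err(\tau_n)>0$, both in the directed model and, for the underlying unrooted shapes, in the undirected model. The same holds if each $A_\ell$ is redefined to contain only the parent of $\ell$.
\end{proposition}

Finding a spanning tree of a given shape is NP-hard in the worst case. Our last result shows that it can be done efficiently, up to $o(n)$ edges, in the model of~\cite{MMX25}.

\begin{theorem}[Efficient recovery]\label{thm:alg}
Let $M_n^*$ be a uniform spanning tree in the undirected model, with its shape given. There are an absolute constant $\mu_0>0$ and a polynomial-time estimator whose expected overlap tends to $1$ whenever $\int_x^\infty p\le e^{-x/\mu_0}$ for all $x\ge0$. If $\lambda>e$, recovery fails.
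\end{theorem}

The last assertion follows from the second form of Proposition~\ref{prop:conv}, since a uniform tree has $(1/e+o(1))n$ leaves with high probability and $\E\sum_v\deg(v)^2=O(n)$. The estimator is described and analyzed in Appendices~\ref{app:alg} and~\ref{app:rigid}.

\section{Proof of the Recovery Thresholds}

We write $T=M_n^*$. The proof has four steps:
\begin{enumerate}
\item {\bf Counting copies.} We bound the number of copies of $\tau$ at each distance from $T$.
\item {\bf Recovery below the threshold.} A union bound gives Theorem~\ref{thm:dir}(1). The additional estimates for Theorem~\ref{thm:undir}(2),(3) are in Appendix~\ref{app:undir}.
\item {\bf Chains of leaf moves.} We prove Proposition~\ref{prop:conv} using a branching random walk.
\item {\bf Leaf moves of a typical shape.} We show that $\Lambda(\tau_n)/n\to1/\lambda_*$.
\end{enumerate}

\subsubsection*{Step 1: Counting Copies.}

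Let $N_k(\tau)$ be the number of copies of $\tau$ that miss exactly $k$ edges of a fixed copy. Encode a rooted tree on $[n]$ by its parent map $f$, with $f(\text{root})=0$, and let permutations of $[n]$ fix $0$. Let $\cJ_k$ be the set of triples $(f,\sigma,J)$ in which $f$ is a rooted tree, $\sigma$ is a permutation, $J$ is a set of $k+1$ vertices containing the root, and
\begin{equation}\label{eq:commute}
f(\sigma v)=\sigma f(v)\qquad\text{for all }v\notin J .
\end{equation}

\begin{lemma}\label{lem:count}
In the directed model,
\[
\sum_{\tau\in\cR_n}N_k(\tau)\le\frac{|\cJ_k|}{n!}\le(k+1)\,n^k\,[x^nt^{k+1}]\,\Phi(x,t),\qquad
\Phi(x,t)=\exp\Big(\sum_{c\ge1}\frac{(1+t)^c-1}{c}\,r(x^c)\Big).
\]
\end{lemma}

\begin{proof}
There are $n!/|\Aut\,\tau|$ trees $f$ of shape $\tau$, and each copy $f'$ equals $\sigma^{-1}f\sigma$ for exactly $|\Aut\,\tau|$ permutations $\sigma$. If $f'$ misses $k$ edges of $f$, let $J$ consist of the root of $f$ and the tails of these edges. Then \eqref{eq:commute} holds, which proves the first inequality.

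Given a triple, let $B$ be the union of the cycles of $\sigma$ that meet $J$. Deleting the edges with tail in $B$ leaves a forest rooted at $B$, whose components we call \emph{bushes}. Since $B$ is $\sigma$-invariant and contains $J$, \eqref{eq:commute} shows that $\sigma$ is an automorphism of this forest. Split the cycles in $B$ into \emph{runs}, each consisting of a vertex $j\in J$ and the maximal string $\sigma^{-1}j,\sigma^{-2}j,\dots$ of vertices outside $J$. On such a run, $f(\sigma^{-h}j)=\sigma^{-h}f(j)$. So the triple is determined by the forest, $\sigma$, $J$, the choice of the root in $J$, and the parents of the other $k$ vertices of $J$. The last two items have at most $(k+1)n^k$ choices.

It remains to count the first three. On $ci$ labeled vertices there are $(ci)!/(c!\,|\Aut\,\varsigma|^c)$ forests made of $c$ copies of a shape $\varsigma\in\cR_i$. Each has $(c-1)!\,|\Aut\,\varsigma|^c$ automorphisms that permute the copies cyclically. Hence one cycle of $c$ bushes has exponential generating function $r(x^c)/c$. Choosing a nonempty subset of its roots to lie in $J$ contributes $(1+t)^c-1$, and the exponential formula gives $\Phi$.
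\end{proof}

\subsubsection*{Step 2: Recovery Below the Threshold.}

Let $\cL(T')$ be the likelihood of $W$ if $T'$ were planted. If $T'$ misses $k$ edges of $T$, then
\begin{equation}\label{eq:bhat}
\prob\{\cL(T')\ge\cL(T)\}\le\E\sqrt{\cL(T')/\cL(T)}\le\Big(\int\sqrt{pq_n}\Big)^{2k}\le(\lambda/n)^k .
\end{equation}
Fix $t_0\in(\lambda,\lambda_*)$. By Lemma~\ref{lem:count}, the expected number of edges missed by the MLE is at most
\[
\frac1{r_n}\sum_kk(k+1)\lambda^k[x^nt^{k+1}]\Phi(x,t)=O\Big(\frac{[x^n]\Phi(x,t_0)}{r_n}\Big).
\]
Write $\Phi(x,t_0)=e^{t_0r(x)}\Psi(x)$, where $\Psi$ collects the terms with $c\ge2$. For $x$ slightly above $\alpha$ and $c\ge2$, we have $r(x^c)=O(x^c)$ and $(1+t_0)x<1$. So $\Psi$ converges beyond $\alpha$. Among $j$ indices with sum $n$, one is at least $n/j$, so $r(\alpha)=1$ gives $[x^n]r(x)^j=O(j^{5/2}r_n)$. Hence $[x^n]e^{t_0r(x)}=O(r_n)$. Since
\begin{equation}\label{eq:ratio}
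r_{n-g}=O\big((1+g)^{3/2}\alpha^gr_n\big)\qquad\text{uniformly in }0\le g<n,
\end{equation}
the same bound holds after multiplying by $\Psi$. This proves Theorem~\ref{thm:dir}(1).

\subsubsection*{Step 3: Chains of Leaf Moves.}

We prove Proposition~\ref{prop:conv}; the argument is the same for both definitions of $A_\ell$. We may pass to subsequences freely. Let $\Lambda_2(\tau_n)\le Kn$. In the undirected model, root $T$ by an isomorphism with $\tau_n$.

\emph{Reduction to entropy.} Suppose that an estimator $M$ has $\E|T\setminus M|\le\delta n$, with $\delta\le1/2$. Let $\Pi$ be the product measure on edge sets with marginals $\pi_e=\delta$ for $e\in M$ and $\pi_e=\delta\min\{1,\sqrt{p(W_e)}\}$ otherwise. The conditional entropy of $T$ satisfies
\[
H(T\mid W)\le\E\big[-\log\Pi(T\triangle M)\big]\le2\,\E\sum_e\pi_e+2\delta n\log\frac1\delta+\E\sum_{e\in T\setminus M}\log^+\frac1{\sqrt{p(W_e)}} .
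\]
Here $\E\sum_e\pi_e\le(2+\sqrt\lambda)\delta n$, and $\int p\log^+(1/\sqrt p)\le\sqrt\lambda<\infty$. So the right side divided by $n$ tends to $0$ with $\delta$, uniformly in $n$. It therefore suffices to prove $H(T\mid W)=\Omega(n)$.

\emph{A modified observation.} Attach to each edge an independent sign, with mean $\beta>0$ if the edge is planted and mean $0$ otherwise. Then hide all edges at vertex $1$, and call the result $W^\circ$. The set of planted edges at vertex $1$ has entropy $O(\log n)$, so
\[
H(T\mid W)\ge H(T\mid W^\circ)-O(\log n).
\]
Let $\nu$ be the product of Lebesgue measure and the uniform measure on signs. A planted observation has density $\tilde p(x,s)=p(x)(1+\beta s)$ with respect to $\nu$. For constants $b,D,\gamma>0$, put
\[
\Gamma=\{(x,s):x\le b,\ 1/b\le p(x)\le b\},\qquad n_i=\big\lfloor(|\{\ell:|A_\ell|=i\}|-\gamma n)^+\big\rfloor .
\]
Assume that $n_i/n$ converges for each $i\le D$, and let $\kappa=\lim\sum_{i\le D}in_i/n$. Leaves with $|A_\ell|>D$ contribute at most $Kn/D$ to $\Lambda$. So we can choose $D$ and $b$ large, and $\gamma$ and $\beta$ small, such that
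\[
\rho:=\kappa\Big(\int_\Gamma\sqrt{\tilde p}\,d\nu\Big)^2>1 .
\]

\emph{The exploration.} There are at least $\Lambda^2/\Lambda_2=\Omega(n)$ leaves, so vertex $1$ is a leaf with probability bounded away from $0$. Condition on such a tree $T$. A \emph{state} is a copy of $\tau_n$ in which $1$ is a leaf. Consider a state in which $1$ has parent $a$, a leaf $\ell\ne1$, and $a'\in A_\ell\setminus\{1\}$, where $A_\ell$ is computed in this state. Give $\ell$ the parent $a$, and give $1$ the parent $a'$. This is again a state, since it is obtained by moving $\ell$ to $a'$ and then exchanging the labels $\ell$ and $1$. Exactly one visible edge has changed.

We grow a family tree of states from $T$. We maintain a set $S$ of used vertices, which initially contains $1$ and its parent. A leaf $\ell$ is \emph{eligible} if $A_\ell\cup\{\ell\}$ avoids $S$. The number of ineligible leaves is at most
\[
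|S|+\sum_{a\in S}m_a\le|S|+\sqrt{Kn|S|},
\]
which is at most $\gamma n$ while $|S|\le\delta_0n$, for a small constant $\delta_0$.

To process a state in which $1$ has parent $a$, examine for each $i\le D$ exactly $n_i$ distinct leaves with $|A_\ell|=i$, one at a time, each eligible when it is examined. Reveal the observation $Y$ on the edge $(\ell,a)$. If $Y\in\Gamma$, add $A_\ell\cup\{\ell\}$ to $S$ and reveal the observation $X$ on the edge from $\ell$ to its parent. If also $X\in\Gamma$, the $i$ states given by $a'\in A_\ell$ become children of the current state, each with displacement $\xi=\log(\tilde p(Y)/\tilde p(X))$.

An eligible leaf has never been moved, so the edge to its parent is planted and unrevealed. Distinct states have distinct vertices $a$, all in $S$, so $(\ell,a)$ is also unrevealed. It is unplanted because the parent of $\ell$ lies outside $S$. In the undirected model we must also exclude that $\ell$ is the parent of $a$ in $T$. But then $a$ would have been moved, which would have put $\ell$ in $S$.

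Thus, while $|S|\le\delta_0n$, we generate a branching random walk with independent, identically distributed offspring. The total displacement of a state is its log-likelihood ratio against $T$, up to $o(1)$ per generation. As $n\to\infty$, the offspring law converges to a compound Poisson law. Its mean measure is the image under $\xi$ of $\kappa\,\nu(dy)\,\tilde p(x)\nu(dx)$ on $\Gamma^2$.

Multiplying this measure by $e^{\xi/2}$ gives $\kappa\sqrt{\tilde p(x)\tilde p(y)}\,\nu(dx)\nu(dy)$, of total mass $\rho$. After normalization, $\xi$ is bounded and symmetric under it, and is not identically zero, because of the signs. By the central limit theorem, the mean number of descendants in generation $R$ with displacement in $[2,\sqrt R]$ is $\Omega(\rho^Re^{-\sqrt R/2})$. Fix $R$ so that this mean exceeds $1$, and fix $D'$ so that it still does when we keep at most $D'$ of them. Iterating gives a Galton--Watson tree that is supercritical uniformly for large $n$.

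Explore this tree depth-first, as in~\cite{KS}, for $N=\lfloor c_1n\rfloor$ expansions. The number of vertices added to $S$ in one expansion has bounded mean and variance, so $|S|\le\delta_0n$ with high probability if $c_1$ is small. With probability bounded away from $0$, the stack never empties and ends with $\Omega(N)$ elements. It holds at most $D'$ elements per generation, so we reach depth $\Omega(n)$. The state found there is $e^{\Omega(n)}$ times more likely than $T$. Hence $H(T\mid W^\circ)=\E[-\log\prob\{T\mid W^\circ\}]=\Omega(n)$, which proves Proposition~\ref{prop:conv}.

\subsubsection*{Step 4: Leaf Moves of a Typical Shape.}

\begin{lemma}\label{lem:moves}
If $\tau_n$ is uniform on $\cR_n$, then $\E\Lambda_2(\tau_n)=O(n)$, and $\Lambda(\tau_n)/n\to1/\lambda_*$ in probability.
\end{lemma}

\begin{proof}
For $\varsigma\in\cR_{n-1}$ and $\tau\in\cR_n$, let $u(\varsigma,\tau)$ count the vertices of $\varsigma$ at which adding a leaf gives $\tau$. Let $d(\varsigma,\tau)$ count the leaves of $\tau$ whose deletion gives $\varsigma$. Then
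\[
\sum_\varsigma u(\varsigma,\tau)d(\varsigma,\tau)=\Lambda(\tau),\qquad
\sum_\tau u(\varsigma,\tau)d(\varsigma,\tau)=(n-1)+\Lambda(\varsigma).
\]
The second identity is the diagonal of Hoffman's relation~\cite{Hoffman}: after adding a leaf to $\varsigma$, we return to $\varsigma$ either by deleting that leaf or by completing a move of an old leaf. Summing both identities and inducting gives $\sum_{\tau\in\cR_n}\Lambda(\tau)=\sum_{i<n}ir_i$. By \eqref{eq:ratio} and $r_{n-g}/r_n\to\alpha^g$,
\[
\E\Lambda(\tau_n)/n\to\sum_{g\ge1}\alpha^g=1/\lambda_* .
\]

The vertices counted by $u(\varsigma,\tau)$ form one orbit of $\Aut\,\varsigma$, and those counted by $d(\varsigma,\tau)$ form one orbit of $\Aut\,\tau$. This follows by induction on the height: the multisets of subtrees at the two roots determine which subtree changed and what it became. Now $\sum_\ell|A_\ell|^2=\sum_\varsigma du^2$, while $\sum_am_a^2\le\sum_{\tau'\in\cR_{n+1}}u(\tau,\tau')d(\tau,\tau')^2$. Since $du^2+ud^2\le u^3+d^3$, it suffices to show that
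\[
\sum_{\tau\in\cR_n}\ \sum_{\text{orbits }\omega}|\omega|^3=O(nr_n).
\]
Singleton orbits contribute at most $nr_n$. Any other orbit lies in $j\ge2$ isomorphic subtrees, of size $i$ say, attached to its last common ancestor. The pair $(\tau,\omega)$ is determined by $j$, one of these subtrees with a marked vertex, and the rest of the tree with a marked vertex. By \eqref{eq:ratio}, such orbits contribute at most
\[
\sum_{i\ge1,\,j\ge2}(ij)^3\,ir_i\,nr_{n-ij}=O(nr_n)\sum_{i\ge1,\,j\ge2}(ij)^6\alpha^{i(j-1)}=O(nr_n).
\]

Finally, let $\kappa>1/\lambda_*$ and choose $p$ with $1/\kappa<\lambda<\lambda_*$. Suppose that $\prob\{\Lambda(\tau_n)>\kappa n\}\not\to0$. By Markov's inequality and Theorem~\ref{thm:dir}(1), along a subsequence there are shapes with $\Lambda>\kappa n$, $\Lambda_2=O(n)$ and $\err\to0$. This contradicts Proposition~\ref{prop:conv}. So $\Lambda/n\le1/\lambda_*+o(1)$ in probability. Since $\Lambda^2\le n\Lambda_2$, the variables $\Lambda/n$ are uniformly integrable, and convergence of their means gives convergence in probability.
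\end{proof}

Now let $\lambda>\lambda_*$ and fix $\kappa\in(1/\lambda,1/\lambda_*)$. Call a rooted shape \emph{good} if $\Lambda\ge\kappa n$ and $\Lambda_2\le Kn$. By Lemma~\ref{lem:moves}, the fraction of shapes that are not good is $O(1/K)+o(1)$. By Proposition~\ref{prop:conv}, $\err$ is bounded below uniformly over good shapes. This proves Theorem~\ref{thm:dir}(2).

For Theorem~\ref{thm:undir}(1), we need most unrooted shapes to have a good rooting. A rooted tree with $m$ vertex orbits is determined by its quotient tree and by $m-1$ positive multiplicities with sum less than $n$. So there are at most $4^m\binom n{m-1}$ such trees. Rooting at a center at most doubles the number of orbits. Hence, for a small constant $\delta$, all but $o(|\cU_n|)$ unrooted shapes have at least $\delta n$ orbits, that is, at least $\delta n$ distinct rootings. Since $r_n=O(n|\cU_n|)$, the fraction with no good rooting is $O(1/K)+o(1)$, as required.

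\section{Conclusions and Open Problems}

Once its shape is known, a typical planted tree has a phase transition. In the directed model the transition is at $\lambda=1/\alpha-1$: chains of leaf moves appear there, and no other rearrangement appears earlier. Three questions remain open. First, is the undirected threshold equal to $1/\alpha-1$ for every density, and in particular for the exponential model? Second, how close to the threshold can an efficient estimator get? The constant in Theorem~\ref{thm:alg} is small, and our analysis covers uniform spanning trees but not uniform shapes. Third, what is the optimal overlap above the threshold?

\begin{thebibliography}{99}\small
\bibitem{AALRS} L. Addario-Berry, O. Angel, G. Lugosi, M. Z. R\'acz and T. Schramm. The statistical threshold for planted matchings and spanning trees. arXiv:2602.07669.
\bibitem{CDL} Z. Chen, S. Dhara and A. Lonkar. Improved recovery of planted spanning trees and perfect matchings via noisy maximum likelihood. arXiv:2612.03335.
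\bibitem{CK} D. Cullina and N. Kiyavash. Improved achievability and converse bounds for Erd\H{o}s--R\'enyi graph matching. SIGMETRICS, 2016.
\bibitem{DWXY} J. Ding, Y. Wu, J. Xu and D. Yang. The planted matching problem: sharp threshold and infinite-order phase transition. \emph{Probab. Theory Related Fields}, 2023.
\bibitem{FS} P. Flajolet and R. Sedgewick. \emph{Analytic Combinatorics}. Cambridge University Press, 2009.
\bibitem{GMS} L. Ganassali, L. Massouli\'e and G. Semerjian. Statistical limits of correlation detection in trees. \emph{Ann. Appl. Probab.}, 2024.
\bibitem{GSXYa} J. Gaudio, C. Sandon, J. Xu and D. Yang. ``All-something-nothing'' phase transitions in planted $k$-factor recovery. COLT, 2025.
\bibitem{GSXYb} J. Gaudio, C. Sandon, J. Xu and D. Yang. Finding planted cycles in a random graph. arXiv:2511.04058.
\bibitem{Hoffman} M. E. Hoffman. Combinatorics of rooted trees and Hopf algebras. \emph{Trans. Amer. Math. Soc.}, 2003.
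\bibitem{HL} Z. Hou and J. Liu. Recovery thresholds for hidden weighted sparse graphs. COLT, 2026.
\bibitem{KS} M. Krivelevich and B. Sudakov. The phase transition in random graphs: a simple proof. \emph{Random Structures Algorithms}, 2013.
\bibitem{MWXY} C. Mao, Y. Wu, J. Xu and S. H. Yu. Random graph matching at Otter's threshold via counting chandeliers. STOC, 2023.
\bibitem{MST} L. Massouli\'e, L. Stephan and D. Towsley. Planting trees in graphs, and finding them back. COLT, 2019.
\bibitem{MMX21} M. Moharrami, C. Moore and J. Xu. The planted matching problem: phase transitions and exact results. \emph{Ann. Appl. Probab.}, 2021.
\bibitem{MMX25} M. Moharrami, C. Moore and J. Xu. The planted spanning tree problem. COLT, 2025. arXiv:2502.08790.
\bibitem{Moon} J. W. Moon. \emph{Counting Labelled Trees}. Canadian Mathematical Congress, 1970.
\bibitem{MNSSZ} E. Mossel, J. Niles-Weed, Y. Sohn, N. Sun and I. Zadik. Sharp thresholds in inference of planted subgraphs. COLT, 2023.
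\bibitem{Otter} R. Otter. The number of trees. \emph{Ann. of Math.}, 1948.
\bibitem{SSZ} G. Semerjian, G. Sicuro and L. Zdeborov\'a. Recovery thresholds in the sparse planted matching problem. \emph{Phys. Rev. E}, 2020.
\bibitem{WXY} Y. Wu, J. Xu and S. H. Yu. Settling the sharp reconstruction thresholds of random graph matching. \emph{IEEE Trans. Inform. Theory}, 2022.
\end{thebibliography}

\appendix

\section{Recovery in the Undirected Model}\label{app:undir}

Let $\psi(\epsilon)=\min\{9\epsilon,\ \log(\lambda_*/(\lambda_*-1))\}$. The second entry is less than $0.72$.

\begin{lemma}\label{lem:undir}
In the undirected model, uniformly in $k$,
\[
\sum_{\tau\in\cU_n}N_k(\tau)\le\alpha^{-n}e^{O(\sqrt n)}(n/\lambda_*)^ke^{k\psi(k/n)} .
\]
\end{lemma}

\begin{proof}
Root each shape arbitrarily. For a spanning forest $F$ with $k+1$ components, let $a(F,\tau)$ count the rooted trees of shape $\tau$ that contain $F$. Then $N_k(\tau)\,n!/|\Aut\,\tau|\le\sum_Fa(F,\tau)^2$. Each such tree induces a rooting of the components of $F$, and the number of possible rootings is the product $s(F)$ of the component sizes. By Cauchy--Schwarz, $a(F,\tau)^2$ is at most $s(F)$ times the number of pairs of trees that induce the same rooting. As in Lemma~\ref{lem:count}, it follows that
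\[
\sum_{\tau\in\cU_n}N_k(\tau)\le\frac1{n!}\sum_{(f,\sigma,J)\in\cJ_k}s(F),
\]
where $F$ is $f$ with the edges out of $J$ deleted.

Let $B_1\subseteq J$ be the set of fixed points of $\sigma$ in $B$, and put $k_1=|B_1|$ and $B_2=B\setminus B_1$. Let $Y$ be the union of the bushes rooted in $B_2$, and let $|Y|=yn$. The components of $F$ rooted in $B_1$ contribute at most $(n/k_1)^{k_1}\le n^{k_1}/k_1!$ to $s(F)$. Any other component is a union of $h$ bushes from $Y$, and its size is at most $2^{h-1}$ times the product of their sizes. Hence
\[
s(F)\le\frac{n^{k_1}}{k_1!}\cdot2^{|\{v\in B_2\setminus J:\,f(v)\in Y\}|}\prod_{b\in B_2}|\text{bush of }b| .
\]
The set $Y$ is $\sigma$-invariant, so along a run either all parents lie in $Y$ or none does. Summing the middle factor over the free parent of a run of length $i$ gives $n(1-y+y2^{i-1})$. The generating function of these run weights, divided by $n$, is
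\[
g_y(x)=\frac{(1-y)x}{1-x}+\frac{yx}{1-2x}=\frac x{1-x}\Big(1+\frac{yx}{1-2x}\Big).
\]

Fix $x\in[\alpha,0.4]$, so that $1/2\le g_y(x)\le2$. With the weights above, a cycle of $c\ge2$ bushes contributes $\sum_ir_i(ix^i)^c\le Cx^c$ in place of $r(x^c)$, for an absolute constant $C$. Cyclic arrangements of runs have generating function $-\log(1-tg_y(x))$. So the total generating function of the part $Y$, evaluated at $x$, is at most $(1-tg_y(x))^{-C}$. Taking $t=(1-1/n)/g_y(x)$ shows that its coefficient for $yn$ vertices and $k+1-k_1$ runs is at most $n^{O(1)}x^{-yn}2^{k_1}g_y(x)^k$.

The bushes rooted in $B_1$ contribute $[x^{n-yn}]r(x)^{k_1}/k_1!\le\alpha^{-(n-yn)}/k_1!$. The root has no free parent, so the total factor from the free parents is at most $(k+1)n^k$. Since $\sum_{k_1}(2n)^{k_1}/(k_1!)^2=e^{O(\sqrt n)}$, we obtain
\[
\sum_{\tau\in\cU_n}N_k(\tau)\le\alpha^{-n}e^{O(\sqrt n)}\,n^k\max_{0\le y\le1}(\alpha/x)^{yn}g_y(x)^k .
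\]
The choice $x=\alpha$ gives $g_y\le\alpha/(1-2\alpha)=1/(\lambda_*-1)$. If $\epsilon=k/n\le0.08$, we may also take $x=\alpha e^{2\epsilon}\le0.4$. Then $(\alpha/x)^{yn}(1+2y)^k\le1$ and $x/(1-x)\le e^{10\epsilon/3}/\lambda_*$. These two choices prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undir}(2),(3)]
By \eqref{eq:bhat} and Lemma~\ref{lem:undir}, the probability that some copy at distance $k$ is at least as likely as $T$ is at most $e^{O(\sqrt n)}(\lambda e^{\psi(k/n)}/\lambda_*)^k$. If $\lambda<\lambda_*-1$, the sum over $k\ge n^{3/4}$ tends to $0$. For (3), choose $\delta$ with $\lambda e^{18\delta}<\lambda_*$, and maximize the likelihood over the copies that miss at most $\delta n$ edges of the initial estimate. Only distances $k\le2\delta n$ occur, and the same conclusion holds.

Now assume \eqref{eq:twoscale}. Let $\theta=\int_Zp$, and let $n_Z$ be the number of planted weights in $Z$. With high probability, $n_Z\le\theta n+n^{2/3}$. Put $h=\min\{25k/n,2\}$ and $w=1-e^{-h}$. Insert the factor $e^{h(\theta n+n^{2/3}-n_Z)}$, which is at least $1$ on this event, into the expectation in \eqref{eq:bhat}. The bound $(\lambda/n)^k$ is then multiplied by at most
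\[
e^{h(\theta n+n^{2/3})}\big(1-\tfrac34w\big)^k(1-\theta w)^{n-1-k}
\le\exp\Big(k\log\big(1-\tfrac34w\big)+\tfrac12\theta nh^2+\theta hk+O(n^{2/3})\Big).
\]
The function $\log(1-\frac34w)$ is convex in $h$, vanishes at $h=0$, and is below $-1.04$ at $h=2$. So it is at most $-0.52h$. Since $nh\le25k$ and $\theta\le0.01$, the exponent is at most $-0.385\,kh+O(n^{2/3})$. As $h\ge\frac{25}9\psi(k/n)$, this cancels the factor $e^{k\psi(k/n)}$. The sum over $k\ge n^{3/4}$ now tends to $0$ for every $\lambda<\lambda_*$.
\end{proof}

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

\subsubsection*{The estimator.}

Let $\eta$ be a small absolute constant and $\mu_0=\eta^2$. The \emph{level} of an edge is $L(e)=\lfloor W_e/\eta\rfloor$. Edges of level $0$ are \emph{light}, and the others are \emph{heavy}. A planted edge has $\prob\{L\ge t\}\le e^{-t/\eta}$, and an unplanted edge has $\prob\{L=t\}\le\eta/n$. Our analysis applies to every minimizer below, so we may identify the given shape with $T$. Degrees $\deg(v)$ refer to $T$, and $L$, $\deg$ and costs are extended to sets by summation.

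A \emph{local embedding} is a map $\phi:V(T)\to[n]$ that is injective on each closed neighborhood. At $v$, it \emph{uses} the edges $\phi(v)\phi(w)$ with $w$ adjacent to $v$. It \emph{skips} every other edge at $\phi(v)$ whose level is at most the largest used level. The cost $c_\phi(v)$ is the sum of the used levels plus the number of skipped edges. We write $c$ for the cost of the identity.

For each vertex $u$, let $U$ consist of the $\lfloor\log n\rfloor$ vertices nearest to $u$ when edge $e$ has length $1+L(e)$. Find a local embedding $\phi$ of minimum total cost among those under which every vertex of $U$ has exactly one preimage. Then $u$ \emph{proposes} the edges used at $\phi^{-1}(u)$. Output a maximal forest among the edges proposed by both endpoints, extended to a spanning tree.

The minimization is a dynamic program on $T$. Its states record a vertex $v$, the images of $v$ and its parent, and the subset of $U$ covered by the subtree of $v$. To compute an entry, enumerate the largest used level and scan the candidate images of the children, remembering which children have been assigned and which part of $U$ is covered. This takes time $2^\Delta3^{|U|}n^{O(1)}$, where $\Delta$ is the maximum degree. With high probability $\Delta\le\log n$, and otherwise we output any tree.

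We show that, with probability tending to $1$ uniformly in $u$, vertex $u$ proposes exactly its planted edges. This suffices. The failing vertices number $o(n)$ and meet $o(n)$ planted edges, since $\E\sum_v\deg(v)^2=O(n)$. So the forest has $n-o(n)$ edges, and its $o(n)$ unplanted edges join failing vertices.

\subsubsection*{First-moment bounds.}

Let $F$ be a forest on $[n]$ with $e(F)$ edges, and let $x_v>0$ have average $\bar x$. The weighted Cayley formula~\cite{Moon}, applied after contracting the components $C$ of $F$, gives
\begin{equation}\label{eq:cayley}
\E\Big[\mathbf 1_{\{F\subseteq T\}}\prod_vx_v^{\deg_{T\setminus F}(v)}\Big]=n^{-e(F)}\,\bar x^{\,n-e(F)-2}\prod_C\sum_{v\in C}x_v .
\end{equation}
Taking all $x_v=1$ yields the following fact.
\begin{itemize}
\item[($*$)] Among the connected subgraphs of $K_n$ that contain $u$ and have bounded size and bounded levels, the expected total number is $O(1)$, and the expected number with a cycle is $O(1/n)$.
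\end{itemize}

\begin{lemma}\label{lem:animal}
There is an absolute constant $C_1$ such that, for each $\theta\ge1$ and all small enough $\eta$, the variable
\[
D_u=\max_Y\big\{\theta c(Y)+\deg(Y)-L(Y)-C_1|Y|\big\}
\]
satisfies $\prob\{D_u\ge z\}\le e^{-z}$. Here $Y$ ranges over all trees in $K_n$ that contain $u$, and $|Y|$ counts vertices.
\end{lemma}

\begin{proof}
Fix $Y$ with $m$ vertices. We bound $\E\exp(\theta c(Y)+\deg(Y)-L(Y))$, first conditioning on $T$ and the planted levels. Let $R=Y\setminus T$, and let $t(v)$ be the largest planted level at $v$. Each edge of $R$ contributes at most $\sum_t(\eta/n)e^{2\theta-t}\le1/n$. Any other unplanted edge is skipped at $v$ with probability at most $\eta(t(v)+1)/n$, so together these edges contribute at most $\exp\sum_{v\in Y}(t(v)+1)$. Each planted edge meeting $Y$ then contributes at most $\E e^{(2\theta+2)L}\le2$. Given $T$, the expectation is thus at most $n^{-|R|}e^m(2e)^{\deg(Y)}$.

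Apply \eqref{eq:cayley} to $F=Y\setminus R$, with $x_v=2e$ on $Y$ and $x_v=1$ elsewhere, and sum over $R$. This gives $C^mn^{-(m-1)}$ for an absolute constant $C$. There are at most $e^mn^{m-1}$ choices of $Y$, so Markov's inequality completes the proof.
\end{proof}

Set $C_2=2C_1+1$, $\delta=C_2/(\theta-2)$ and $k=\lceil1/\delta\rceil$. We choose $\theta$ large, so that $\delta$ is small, and then $\eta$ small.

Fix $\phi$. A vertex $v$ is \emph{moved} if $\phi(v)\ne v$, and an edge of $T$ is moved if one of its endpoints is. A \emph{gadget} is a connected component of the moved edges, and its unmoved vertices are its \emph{anchors}. A gadget without anchors is all of $T$.

Let $F$ be a forest of moved edges with vertex set $S$, and let $s=|S|$. We call $(F,\phi)$ a \emph{near-copy} if $\deg(S)\le C_2s$ and each of the following is at most $7\delta s$: the cost $c(S)+c_\phi(S)$, the number of anchors in $S$, and the number of moved edges that meet $S$ but are not in $F$. It has \emph{type I} if $F$ is connected. It has \emph{type II} if every component of $F$ contains an anchor and $F\cup\phi(F)$ is connected. The next lemma, proved in Appendix~\ref{app:rigid}, says that a uniform tree rarely resembles itself.

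\begin{lemma}\label{lem:rigid}
For small enough $\delta$ and $\eta$, and uniformly in $s\le\log^6n$, the expected number of vertex sets of size $s$ that carry a near-copy is $O(n^2e^{-s/10})$ for type I and $O(ne^{-s/10})$ for type II.
\end{lemma}

\subsubsection*{Clusters of gadgets.}

Let $\phi$ be a minimizer for $u$. Two gadgets are \emph{linked} if some vertex of $U$ is moved in one and is the image of a moved vertex of the other. Let $\Xi$ count the vertices joined by a light path of length at most $2k$ to a light cycle of length at most $4k$. By ($*$), $\E\Xi=O(1)$.

\begin{lemma}\label{lem:anchor}
Consider a subtree of a gadget with $s'$ vertices, of which $\Xi'$ are counted by $\Xi$. Let $c'$ be the sum of $c+c_\phi$ over it. It has at most $1+c'+\delta s'+\Xi'$ anchors. If it is an entire gadget that is linked to another, then $c'+\delta s'+\Xi'\ge1$.
\end{lemma}

\begin{proof}
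Delete the at most $c'$ edges that are heavy or have a heavy image. Suppose that two anchors are within distance $2k$ in the remaining forest. The path between them and its image are distinct light non-backtracking walks with the same ends. Their union contains a cycle, so both anchors are counted by $\Xi$. The other anchors therefore have disjoint $k$-balls, each of which is a whole component or has more than $k$ vertices. This gives the first claim.

For the second, suppose that $c'+\delta s'+\Xi'<1$. Then $c'=0$ and there is a single anchor $a$. At each vertex $v$ of the gadget, the light edges at $v$ are exactly the planted ones, and $\phi$ maps them onto the light edges at $\phi(v)$. The moved vertices form entire branches of $T$ at $a$, and $\phi$ permutes the first vertices of these branches. A light non-backtracking walk that enters such a branch stays in it, so $\phi$ permutes the moved vertices of the gadget. Since vertices of $U$ have unique preimages, the gadget has no links.
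\end{proof}

If $u$ lies in no gadget, its proposal is correct. Otherwise, let $F$ be the union of the gadgets connected by links to the gadget of $u$, with vertex set $S$ of size $s$. There are at most $2|U|$ such gadgets. Resetting $\phi$ to the identity on $S$ gives another feasible local embedding and changes no cost outside $S$. Hence
\begin{equation}\label{eq:opt}
c_\phi(S)\le c(S).
\end{equation}

\emph{The cluster has polylogarithmic size.} With high probability, $\Delta$ and $\Xi$ are at most $\log n$, every $D_w$ is at most $2\log n$, and there is no near-copy of type I with between $\log^2n$ and $\log^4n$ vertices. A subtree $Y$ of $T$ has $L(Y)\le c(Y)$. So if $|Y|\ge2\log n$, then $c(Y)\le\delta|Y|$ and $\deg(Y)\le C_2|Y|$. Smaller subtrees have $c(Y)\le2\delta\log n$.

We claim that every gadget $g$ with at least $\log^4n$ vertices has $c_\phi(g)\ge2\delta|g|$. If not, split $g$ into vertex-disjoint subtrees with sizes between $\log^2n$ and $\log^4n$, which is possible because $\Delta\le\log n$. By averaging, for one of them the cost $c'$ plus the number of boundary edges in $g$ is at most $4\delta s'$. By Lemma~\ref{lem:anchor} it is a near-copy of type I, a contradiction.

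Thus each large gadget contributes at least $\delta|g|$ to $c_\phi(S)-c(S)$, and each of the others contributes at least $-\delta\log^4n$. By \eqref{eq:opt}, $s\le4\log^5n$. In particular, every gadget of $F$ has an anchor, so $F\cup\phi(F)$ is connected.

\emph{The cluster has bounded size.} A spanning tree $Y$ of $F\cup\phi(F)$ contains $u$, has at most $2s$ vertices, and has $L(Y)\le2c(S)$ by \eqref{eq:opt}. Therefore
\begin{equation}\label{eq:cluster}
(\theta-2)c(S)+\deg(S)\le2C_1s+D_u .
\end{equation}
If $s\ge D_u$, then $c_\phi(S)\le c(S)\le\delta s$ and $\deg(S)\le C_2s$. By Lemma~\ref{lem:anchor}, there are then at most $1+6\delta s+2\Xi$ anchors. So if also $\delta s\ge1+2\Xi$, the pair $(F,\phi)$ is a near-copy of type II containing $u$. By symmetry and Lemma~\ref{lem:rigid}, one of size $s$ exists with probability $O(se^{-s/10})$. Hence $s$ is bounded in probability, and by \eqref{eq:cluster} so is $c(S)$. By ($*$), with high probability $F\cup\phi(F)$ is a tree whose vertices all lie in $U$.

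\emph{The proposal is correct.} On this event, each moved vertex of $S$ has its preimage in $S$, so $\phi$ permutes $S$. Suppose that an edge $e$ of $\phi(g)$, for some gadget $g$, is not in $F$. It splits the tree $F\cup\phi(F)$ into two sides, and each gadget lies on one side. The image of any other gadget avoids $e$ and contains an anchor of that gadget, so it stays on the same side. The side containing $g$ must then be covered by the images of its own gadgets, whose total size equals the size of that side. But $\phi(g)$ has a vertex on the other side, a contradiction.

Hence $\phi(F)=F$. Edges outside $F$ at an anchor are fixed by $\phi$, so $u$ proposes exactly its planted edges. \qed

\section{Proof of Lemma~\ref{lem:rigid}}\label{app:rigid}

Here $C$ denotes absolute constants, and $o(1)$ denotes quantities that can be made arbitrarily small by taking $\delta$ and $\eta$ small and $n$ large. Given a near-copy, let $H$ be the graph formed by the edges of $T$ that meet $S$ and by their images. Its numbers of vertices and edges, $v(H)$ and $e(H)$, are at most $Cs$. Put
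\[
X=S\cup\phi(S),\qquad X_0=S\cup\{\phi(v):v\in S,\ c_\phi(v)=0\},
\]
so that $|X_0|\ge|X|-7\delta s$. The \emph{record} of the near-copy consists of $F$, $H$, the levels on $H$, the edges of $T$ meeting $S$, the restriction of $\phi$ to their endpoints, and $X_0$.

\subsubsection*{The probability of a record.}

Suppose that $R$ is the set of unplanted edges of $H$. Every planted edge outside $H$ that meets $X_0$ must be heavy. Apply \eqref{eq:cayley} to $H\setminus R$, with $x_v=e^{-1/(2\eta)}$ on $X_0$ and $x_v=1$ elsewhere. The forest $H\setminus R$ has at most $|R|+2$ components, and a component with $m$ vertices satisfies $m\le e^{m\sqrt\eta}/\sqrt\eta$. Each edge of $R$ has its prescribed level with probability at most $\eta/n$. Summing over $R$, a given record occurs with probability at most
\begin{equation}\label{eq:record}
\eta^{-1}n^{-e(H)}e^{\sqrt\eta\,v(H)}(1+\sqrt\eta)^{e(H)}e^{-(1-o(1))|X_0|}\le\eta^{-1}n^{-e(H)}e^{-|X|+o(1)s}.
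\end{equation}

\subsubsection*{The number of records.}

We describe a random procedure that outputs each record with a probability that we can bound below. The saving comes from the fact that $v$ and $\phi(v)$ usually have the same degree, so that only half of the degrees need to be guessed.

Order the $j$ components of $F$. Start each at its smallest anchor for type II, or at its smallest vertex for type I, and visit its vertices in breadth-first order, breaking ties by label. On visiting $v$, we know $\phi(v)$ and the image of the predecessor of $v$, if it has one. We \emph{open} each $x\in\{v,\phi(v)\}$ that is not yet open, by listing in some order the $k_x$ edges of $H$ at $x$ not yet seen. We then specify the planted edges at $v$, the used edges at $\phi(v)$, and the bijection between them. A listed edge whose other endpoint was already seen is a \emph{collision}. Let $z$ be the number of collisions, and $z_x$ the number whose other endpoint is $x$.

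The procedure follows this description by making the guesses below, uniformly unless stated otherwise.
\begin{enumerate}[label=(\roman*)]
\item The numbers $j$, $z$ and $|X|$, and which listed edges are collisions. There are at most $s^C\binom{Cs+z}z$ options.

\item The sequence of degrees $\deg(v)$ over the visits at which $v$ is moved and both $v$ and $\phi(v)$ are opened. The edges of $F$ at such a vertex $v$, and their images at $\phi(v)$, lie in the induced graph $H[X]$, and each vertex is opened only once. So these degrees sum to at most $e(H[X])+14\delta s$. The listed edges that are not collisions form a forest, so $e(H[X])\le|X|+z$. There are thus at most $2^{|X|+z+14\delta s}$ options.

\item The remaining numerical data. These are:
\begin{itemize}
\item the levels of the listed edges, and the degrees of the anchors;
\item the difference $\deg_H(x)-\deg(v)$ for each $x$ opened on visiting $v$;
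\item for each visit, the largest planted level at $v$ and the largest used level at $\phi(v)$, with a flag for each edge of $H$ there of at most that level, telling whether it is skipped;
\item flags for the moved edges outside $F$, the visits with $c_\phi(v)>0$, and the starting vertices that were seen before.
\end{itemize}
A light edge of $H$ at $x$ is either used or skipped, and $H$ has at most $7\delta s$ heavy edges, so the differences sum to at most $C\delta s$. Altogether this is a list of at most $Cs$ nonnegative integers with sum at most $Cs$, of which at most $C\delta s$ are nonzero. There are $e^{o(1)s}$ options. If $v$ or $\phi(v)$ is already open at a visit, the flags at that vertex determine $\deg(v)$. So (ii) and (iii) determine every $k_x$.

\item The vertices. A new vertex is guessed from $[n]$, and a previously seen starting vertex from the seen vertices. The endpoint of a collision is chosen among the seen vertices with probability proportional to one plus its number of earlier collisions. If $j_1$ starting vertices were seen before, all these guesses are correct with probability at least $n^{-v(H)}(Cs)^{-z-j_1}\prod_xz_x!$.

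\item The bijections. There are $(\deg(v)-1)!$ options at each visit, with an extra factor $\deg(v)$ at the starting vertices. Since $\deg(v)-1\le k_v+z_v$, the total is at most
\[
(C_2s/j)^j\binom{Cs+z}z\prod_xk_x!\,z_x! .
\]
\end{enumerate}
The $j!\prod_xk_x!$ orderings of the components and lists give disjoint ways of producing the record. We have $j=1$ or $j\le7\delta s$, so the record is produced with probability at least
\begin{equation}\label{eq:kraft}
j!\;n^{-v(H)}\,2^{-|X|-z}\,(Cs)^{-z-j_1}\binom{Cs+z}z^{-2}s^{-C}e^{-o(1)s}.
\end{equation}
These probabilities sum to at most $1$ over all records.

For type II, $H$ is connected and $v(H)=j-j_1+e(H)-z$. So its cycle rank $g=e(H)-v(H)+1\ge0$ satisfies $z+j_1=j-1+g$. Since $j\le7\delta s$, the factors $2^j$, $(Cs)^j/j!$ and $\binom{Cs+j}j$ are all $e^{o(1)s}$. Summing over the records with given $|X|$ and $g$, \eqref{eq:kraft} yields
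\[
\sum n^{-e(H)}\le n\,2^{|X|}\,s^Ce^{o(1)s}\big((Cs)^C/n\big)^g .
\]
For type I we have $j=1$ and $v(H)\le2+e(H)-z$. The same bound then holds with $n^2$ in place of the leading $n$ and $z$ in place of $g$.

Now multiply by \eqref{eq:record}. Since $s\le\log^6n$, the sum over $g$ or $z$ is bounded. Since $s\le|X|\le2s$ and $2/e<e^{-0.3}$, the sum over $|X|$ is $O(ne^{-s/10})$ for type II and $O(n^2e^{-s/10})$ for type I. \qed

\end{document}
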